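\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\FF}{\mathbf{F}}

\title{The high-accuracy tensor ranks of\\ parameter-dependent diffusion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank solvers for parameter-dependent linear systems rest on the assumption that the solution has small tensor ranks. We bound these ranks from above and below for a diffusion equation on a cube of $d$ blocks, each with its own parameter that takes $n$ values. The coefficient lies in $[1,\kappa]$ and varies by at most a fixed factor within each cell of the coarsest grid. In two space dimensions, the inverse of the stiffness matrix has a hierarchical Tucker approximation of accuracy $\varepsilon$, for all $n^d$ parameters at once, whose ranks $r$ satisfy
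\[
\log r\lesssim \sqrt d\,\log(n\kappa)+\bigl(d\,\log n\,\log(1/\varepsilon)\bigr)^{1/3}
\]
independently of the grid size. A truncated iteration with a multigrid preconditioner reaches mean square accuracy $\varepsilon$ with such ranks, at a cost linear in the number of spatial unknowns. For fixed $n$ and $\kappa$, large $d$, fine grids and $\sqrt d\log^2 d\lesssim\log(1/\varepsilon)\lesssim d^2$, the cube root is sharp in the worst case. The bound for $\log r$ is attained up to a constant for the bisection tree, and no dimension tree improves it by more than a power of $\log d$. Corresponding results hold in $m$ space dimensions, with the exponent $(m-1)/(2m-1)$.
\end{abstract}

\section{Introduction}

A partial differential equation with uncertain material properties leads to a family of linear systems
\[
A(p)\,u(p)=f,\qquad p=(p^{(1)},\dots,p^{(d)}).
\]
If each parameter takes $n$ values, the family has $n^d$ members. Low-rank methods treat them as one system and store its solution in a tensor format~\cite{KS,KT}, such as the hierarchical Tucker format~\cite{G10,HK}. Each arithmetic operation then has a cost that is polynomial in $d$, $n$ and the ranks. Whether anything has been gained depends on how large the ranks must be.

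Grasedyck, Klever, L\"obbert and Werthmann~\cite{GKLW} formulate the multigrid method in this way for a diffusion coefficient that depends on one parameter per subdomain. They invert the diagonal of $A(p)$ by exponential sums, which is possible because its summands commute, cf.~\cite{G04}. For $A(p)^{-1}$ itself they have no such representation. They assume that the solution has low rank, and they test the method on a bounded range of parameter values.

The general rank bounds come from polynomial approximation. For an affine dependence on $p$ and a fixed contrast, a truncated Neumann series gives the bound $\binom{d+k}{d}$ with $k$ of order $\log(1/\varepsilon)$. Bachmayr and Cohen~\cite{BC} improve this for the rank that separates space from all parameters: they replace $d$ by $d-1$ for piecewise constant coefficients, and they prove exponential convergence for the $2\times2$ checkerboard. Bachmayr, Cohen and Dahmen~\cite[Section~6.1]{BCD} note the lack of bounds for the remaining hierarchical ranks. Kressner and Uschmajew~\cite{KU} obtain ranks that are a power of $1/\varepsilon$, and ask for conditions weaker than commutativity that give faster convergence. Adaptive solvers~\cite{BCD,BY} produce ranks comparable to those of best approximations, but do not say how large these are.

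We determine the worst-case ranks at high accuracy when the subdomains form a Cartesian array. In the plane, for fixed $n$ and fixed contrast, the answer for the bisection tree is
\begin{equation}\label{eq:law}
\log r\asymp\bigl(d\log(1/\varepsilon)\bigr)^{1/3}\qquad\text{if}\quad \sqrt d\,\log^2d\lesssim\log(1/\varepsilon)\lesssim d^2
\end{equation}
and $d$ is large. Other dimension trees gain at most a power of $\log d$ in $\log r$. Throughout this range the ranks are $\varepsilon^{-o(1)}$ as $d\to\infty$. They become exponential in $d$ only when $\log(1/\varepsilon)$ reaches the order $d^2$, whereas the polynomial bound is exponential already at the order $d$. The upper bound holds for the whole inverse and for every parameter, and needs no smoothness in $p$. Jumps of the coefficient across the coarsest grid enter $\log r$ only through their logarithm. We are not aware of an earlier bound of this form. At low accuracy and fixed contrast the polynomial bounds are better than ours, and we claim no sharpness there.

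In Section~\ref{sec:model} we introduce the model problem and state the results. In Section~\ref{sec:sep} we separate two groups of parameters by expanding a quotient of determinants, which takes the place of the exponential sums for summands that do not commute. In Section~\ref{sec:rep} we derive the representation of the inverse and a multigrid iteration. We close in Section~\ref{sec:low} with the lower bounds, which follow by analytic continuation in the geometry of the inclusions.

\section{Diffusion model problem}\label{sec:model}

Let $m\ge2$ and let $L\geq2$ be a power of two. The cube $\Omega=(0,L)^m$ consists of $d=L^m$ unit cubes $Q_1,\dots,Q_d$, which we call \emph{blocks}. For $p\in\I=\{1,\dots,n\}^d$ with $n\geq2$ we consider
\begin{equation}\label{eq:pde}
-\nabla\cdot(\sigma(x,p)\nabla u(x,p))=f(x)\ \text{ in }\Omega,\qquad u(x,p)=0\ \text{ on }\partial\Omega .
\end{equation}
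We fix a coarsest Cartesian grid of size $h_0\in\{1,\frac12,\frac14,\dots\}$ and a number $\Lambda\ge2$.

\begin{definition}[Admissible coefficient]\label{def:adm}
A coefficient $\sigma$ is \emph{admissible with contrast} $\kappa\ge2$ if
\begin{enumerate}
\item[(i)] on $Q_\nu$ it depends on $p$ only through $p^{(\nu)}$,
\item[(ii)] $1\le\sigma\le\kappa$,
\item[(iii)] $\operatorname{ess\,sup}\sigma(\cdot,p)\le\Lambda\operatorname{ess\,inf}\sigma(\cdot,p)$ on each cell of the coarsest grid, for all $p$.
\end{enumerate}
\end{definition}

This covers coefficients that are constant on the coarse cells, such as the checkerboard, with arbitrary jumps and cross points. It also covers inclusions of contrast at most $\Lambda$ whose shape and position within a block depend on the parameter in any way.

Let $V_h\subset H_0^1(\Omega)$ be the space of continuous multilinear finite elements on a dyadic refinement of the coarsest grid, with grid size $h$ and norm $\|v\|=\|\nabla v\|_{L^2}$. The Galerkin discretization of~\eqref{eq:pde} gives operators $A(p):V_h\to V_h'$ with $\|A(p)^{-1}\|\le1$, and solutions $u(p)=A(p)^{-1}f$.

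\begin{definition}[Hierarchical rank]
A \emph{dimension tree} $\T$ is a binary tree of subsets of $\{1,\dots,d\}$. Its root is the full set, its leaves are the singletons, and each inner node is the disjoint union of its sons. For $F:\I\to\R$ and $t\in\T$, the functions $p_t\mapsto F(p_t,p_{t^c})$ are the \emph{$t$-fibres} of $F$, and $\rank_tF$ is the dimension of their span. If $F$ takes values in a vector space, we use the span of the fibres of all its components. We set $\rank_\T F=\max_{t\in\T}\rank_tF$.
\end{definition}

A function with $\rank_\T F\le r$ has a hierarchical Tucker representation that consists of at most $r$ elements of the vector space and $O(dr^3+dnr)$ numbers~\cite{G10}. The \emph{bisection tree} $\T_0$ arises by halving $\Omega$ along the coordinate directions in cyclic order. Its nodes are boxes of blocks.

We use the abbreviations
\[
\gamma=\frac{m-1}{2m-1},\qquad M=L^{m-1}=d^{1-1/m},\qquad
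\Phi(\ell,E)=\ell^{m-1}\log(n\kappa)+(\ell^mE\log n)^\gamma .
\]
The letters $c$ and $C$ denote positive constants that depend only on $m$, $h_0$ and $\Lambda$. In particular they are independent of $d$, $n$, $\kappa$, $h$ and $\varepsilon$. Singular values are denoted by $s_1\ge s_2\ge\cdots$.

\begin{theorem}[Upper bound]\label{th:upper}
Let $\sigma$ be admissible with contrast $\kappa$, let $0<\varepsilon\le\frac12$ and $E=\log(1/\varepsilon)$. There are operators $\mathcal B(p):V_h'\to V_h$ with
\[
\max_{p\in\I}\|A(p)^{-1}-\mathcal B(p)\|\le\varepsilon
\]
and
\[
\log\rank_{\T_0}\mathcal B\le C\,\Phi(L,E)=C\bigl(d^{1-1/m}\log(n\kappa)+(dE\log n)^\gamma\bigr).
\]
\end{theorem}

The converse holds already for a single right-hand side, a small contrast and the weaker norm $\|v\|_{\rm ms}^2=n^{-d}\sum_{p\in\I}\|v(p)\|^2$.

\begin{theorem}[Lower bound]\label{th:lower}
Let $d\ge d_0(m)$, $D=d\log_2n$ and $E=\log(1/\varepsilon)\ge D^{1-1/m}\log^2D$. For every dimension tree $\T$ there are an admissible coefficient with values in $\{1,\frac54\}$ and a smooth right-hand side $f$ with the following property. For all sufficiently small $h$, every $\tilde u:\I\to V_h$ with $\|u-\tilde u\|_{\rm ms}\le\varepsilon\|f\|_{V_h'}$ satisfies
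\[
\log\rank_\T\tilde u\ge(\log D)^{-C}\min\{D,(DE)^\gamma\}.
\]
For $\T=\T_0$ the factor $(\log D)^{-C}$ can be replaced by a constant $c$.
\end{theorem}

For fixed $n$ and $\kappa$ and $D^{1-1/m}\log^2D\le E\le D^{m/(m-1)}$, both bounds for $\T_0$ have the order $(dE)^\gamma$. The case $m=2$ is~\eqref{eq:law}.

\section{Separation of two groups of parameters}\label{sec:sep}

To separate the parameters in a box from the others, we fix the parameters in $J$ layers of blocks around the box. The remaining two groups then interact across a gap. A wide gap weakens the interaction, but has many parameter values to be enumerated. The exponent $\gamma$ results from the balance of these two effects.

\subsection{Determinant expansion}

We first bound the rank of an inverse in terms of the angles between two subspaces. Writing an inverse by means of exterior and symmetric powers is the basis of the supersymmetry method in physics~\cite{Ef}. A count of products similar to ours explains the spectra observed in the density matrix renormalization group~\cite{OHA}.

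\begin{lemma}\label{lem:det}
Let $P_1,P_2$ be the orthogonal projections onto subspaces $W_1,W_2$ of a finite-dimensional Euclidean space, and let $f,g$ be vectors of norm at most one. With $\theta=1-1/\kappa$, put $\delta_1=\delta_2=\theta$ and $\delta_{j+2}=\theta s_j(P_1P_2)$. For $0<q\le\frac12$ put
\[
Z=\prod_{j\ge1}\Bigl(\frac{1+\delta_j^q}{1-\delta_j^q}\Bigr)^2 .
\]
For $0<\varepsilon\le1$ there are $r\le9Z^2\varepsilon^{-2q}$ pairs of real functions $\varphi_i,\psi_i$ such that
\[
\Bigl|\langle g,(\Id+T_1+T_2)^{-1}f\rangle-\sum_{i=1}^r\varphi_i(T_1)\psi_i(T_2)\Bigr|\le\varepsilon
\]
for all symmetric $T_1,T_2$ with $0\le T_1\le(\kappa-1)P_1$ and $0\le T_2\le(\kappa-1)P_2$.
\end{lemma}

\begin{proof}
We add $f$ to $W_1$ and $g$ to $W_2$. This changes $P_1P_2$ by an operator of rank at most two, so that now $\theta s_j(P_1P_2)\le\delta_j$. Since $Z$ increases with each $\delta_j$, we may assume equality.

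The operators $X_i=T_i(\Id+T_i)^{-1}$ satisfy $0\le X_i\le\theta P_i$, and
\[
\Id+T_1+T_2=(\Id+T_1)(\Id-X_1X_2)(\Id+T_2).
\]
We choose orthonormal bases of $W_1$ and $W_2$ whose mutual Gram matrix is diagonal with entries $s_j(P_1P_2)$. In the first basis, let $\theta X$ be the matrix of $X_1$ and $a$ the coordinate vector of $(\Id+T_1)^{-1}f$. In the second, let $\theta Y$ be the matrix of $X_2$ and $b$ the coordinate vector of $(\Id+T_2)^{-1}g$. We pad with zeros to a common size $k$. Then $X,a$ depend only on $T_1$, while $Y,b$ depend only on $T_2$, and all four have norm at most one.

With $\Delta=\diag(\delta_1,\dots,\delta_k)$, the number $F=\langle g,(\Id+T_1+T_2)^{-1}f\rangle$ satisfies
$\theta F=b^T\Delta(\Id-X\Delta Y\Delta)^{-1}a$. The formula for the determinant of a rank-one update gives
\begin{equation}\label{eq:quot}
1-\theta F=\frac{\det(\Id-\tilde X\tilde\Delta\tilde Y\Delta)}{\det(\Id-X\Delta Y\Delta)},\qquad
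\tilde X=\begin{pmatrix}a&X\end{pmatrix},\quad \tilde Y=\begin{pmatrix}b^T\\Y\end{pmatrix},\quad\tilde\Delta=\diag(\delta_0,\Delta),
\end{equation}
where $\delta_0=1$. By the Cauchy--Binet formula the numerator is
\[
\sum_{|I|=|I'|}(-1)^{|I|}\delta^I\delta^{I'}\det\tilde X_{I,I'}\det\tilde Y_{I',I},\qquad \delta^I=\prod_{j\in I}\delta_j,
\]
with $I\subseteq\{1,\dots,k\}$ and $I'\subseteq\{0,\dots,k\}$. The minors have modulus at most one by Hadamard's inequality.

For $\|N\|<1$ we have $\det(\Id-N)^{-1}=\sum_{l\geq0}\operatorname{tr}\operatorname{Sym}^lN$. In the orthonormal monomial bases of the symmetric powers, the reciprocal of the denominator is therefore
\[
\sum_{l\ge0}\ \sum_{\substack{\alpha,\beta\in\mathbb N_0^k\\|\alpha|=|\beta|=l}}\delta^\alpha\delta^\beta(\operatorname{Sym}^lX)_{\alpha\beta}(\operatorname{Sym}^lY)_{\beta\alpha}.
\]
Symmetric powers of contractions are contractions, so these entries also have modulus at most one.

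Multiplying the two sums turns~\eqref{eq:quot} into a series $\sum_ic_i\varphi_i(T_1)\psi_i(T_2)$ with $|\varphi_i|,|\psi_i|\le1$. Its weights $c_i=\delta^I\delta^{I'}\delta^\alpha\delta^\beta$ satisfy $\sum_ic_i^q\le2Z$. Let $\eta=(\varepsilon/4Z)^2$. At most $2Z\eta^{-q}\le8Z^2\varepsilon^{-2q}$ weights exceed $\eta$, and the others sum to at most $2Z\eta^{1-q}\le\varepsilon/2$. Solving for $F$ adds one term and multiplies the error by $1/\theta\le2$.
\end{proof}

\subsection{Approximation across a gap}

Next we estimate the angles. Iterating an energy estimate over layers is the technique behind $\mathcal H$-matrix approximations of inverses~\cite{BH,FMP}. For the continuous problem on concentric cubes, the exponent $1/(m-1)$ below was proved by Hauck, Ma and Peterseim~\cite{HMP}. We need a discrete version with explicit dependence on the width of the gap. Its proof uses products of singular values, in the spirit of the determinant argument of Li and Wang~\cite{LW}.

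Let $B=B_0$ be a box of blocks with longest side $\ell$, and let $B_s=\{x\in\Omega:\operatorname{dist}_\infty(x,B)<s\}$ for $s>0$. Let $\bar\sigma$ be a coefficient with properties (ii) and (iii) of Definition~\ref{def:adm}. We equip $V_h$ with the inner product $\bar a(v,w)=\int_\Omega\bar\sigma\nabla v\cdot\nabla w$. For an integer $1\le J\le\ell$, let $P_1,P_2$ be the orthogonal projections onto
\begin{equation}\label{eq:W}
W_1=\{v\in V_h:\nabla v=0\text{ on }B\}^\perp,\qquad W_2=\{v\in V_h:v=0\text{ outside }B_J\}^\perp .
\end{equation}

\begin{lemma}\label{lem:angle}
For $k\ge C\ell^{m-1}$ we have $s_k(P_1P_2)\le\exp(-cJk^{1/(m-1)}/\ell)$.
\end{lemma}

\begin{proof}
Let $H\in\{h_0,h_0/2,\dots,h\}$. Each layer $\Gamma_i=B_{iH}\setminus B_{(i-1)H}$, $1\le i\le J/H$, consists of at most $N_H=C_0(\ell/H)^{m-1}$ cubes of side $H$. We choose the integer $C_0$ so large that $N_h$ also bounds the number of grid points on $\partial B$. We write $|v|_G^2=\int_G\bar\sigma|\nabla v|^2$.

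Let $\chi_i$ be a cutoff with values in $[0,1]$ that equals one on $B_{(i-1)H}$, vanishes outside $B_{iH}$ and has gradient at most $C/H$. Suppose that $v\in V_h$ has mean zero on every cube of $\Gamma_i$, and let $w$ be the nodal interpolant of $\chi_iv$. On each such cube, inverse estimates on the elements and the Poincar\'e inequality give
\[
\|\nabla w\|_{L^2}\le C(\|\nabla v\|_{L^2}+H^{-1}\|v\|_{L^2})\le C\|\nabla v\|_{L^2}.
\]
Each cube lies in one coarse cell. Hence $|w|_{\Gamma_i}\le C_1|v|_{\Gamma_i}$ by property (iii), where $C_1\ge1$. If moreover $v\in W_2$, then $\bar a(v,w)=0$ yields $|v|^2_{B_{(i-1)H}}\le C_1|v|^2_{\Gamma_i}$, that is,
\begin{equation}\label{eq:hole}
|v|_{B_{(i-1)H}}\le\vartheta|v|_{B_{iH}},\qquad\vartheta^2=C_1/(1+C_1).
\end{equation}
For $i=1$ we also have $P_1v=P_1w$, and thus $|P_1v|_\Omega\le C_1|v|_{B_H}$.

Let $G_i=\{\nabla v|_{B_{iH}}:v\in W_2\}$, with the weighted $L^2$ norm. On $W_2$ the projection $P_1$ is the contraction $W_2\to G_{J/H}$, followed by the restrictions $R_i:G_i\to G_{i-1}$ for $i\ge2$ and by the map $R_1:G_1\to W_1$, $\nabla v\mapsto P_1v$. The mean value conditions have codimension at most $N_H$. Therefore $s_{N_H+1}(R_1)\le C_1$, and for $i\geq2$ we have $\|R_i\|\le1$ and $s_{N_H+1}(R_i)\le\vartheta$ by~\eqref{eq:hole}.

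We use the inequalities $\prod_{j\le k}s_j(XY)\le\prod_{j\le k}s_j(X)s_j(Y)$ and $s_{i+j-1}(XY)\le s_i(X)s_j(Y)$, see~\cite[Section~3.3]{HJ}. The first gives
\[
s_{2N_H}(R_2\cdots R_{J/H})^{2N_H}\le\vartheta^{N_H(J/H-1)},
\]
and the second then gives $s_{3N_H}(P_1P_2)\le C_1\vartheta^{(J/H-1)/2}$.

For $k\ge3N_{h_0}$ we take the smallest $H$ with $3N_H\le k$. If $H>h$, then $1/H\ge ck^{1/(m-1)}/\ell$. The claim follows, since the prefactor is absorbed for $k\ge C\ell^{m-1}$. If $H=h$, consider $v\in W_2$ that vanishes at the grid points on $\partial B$. Testing with $v1_B\in V_h$ shows that $\nabla v=0$ on $B$, so $P_1v=0$. Hence $P_1P_2$ has rank at most $N_h<k$.
\end{proof}

\subsection{Rank of one matricization}

By an \emph{output} we mean a function $F(p)=\langle g,A(p)^{-1}f\rangle$ with $f,g\in V_h'$ of norm at most one.

\begin{theorem}\label{th:cut}
Let $F$ be an output, let $t$ be the set of blocks in a box $B$ with longest side $\ell$, and let $E>0$. There is a space $U_t'$ of functions of $p_t$ with $\log\dim U'_t\le C\Phi(\ell,E)$, such that every $t$-fibre of $F$ has distance at most $e^{-E}$ from $U_t'$ in the maximum norm.
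\end{theorem}

\begin{proof}
Let $\mu=\ell^{m-1}$ and $1\le J\le\ell$. We fix the parameters of the at most $CJ\mu$ blocks in $B_J\setminus B$. Put $\bar\sigma=\sigma$ on these blocks and $\bar\sigma=1$ elsewhere, and define $T_1,T_2$ by
\[
\bar a(T_1v,w)=\int_B(\sigma-1)\nabla v\cdot\nabla w,\qquad\bar a(T_2v,w)=\int_{\Omega\setminus B_J}(\sigma-1)\nabla v\cdot\nabla w .
\]
Then $T_1$ depends only on $p_t$ and $T_2$ only on $p_{t^c}$. Their ranges lie in the spaces~\eqref{eq:W}, so $0\le T_i\le(\kappa-1)P_i$. With respect to $\bar a$, the operator $A(p)$ is represented by $\Id+T_1+T_2$. The Riesz representatives of $f$ and $g$ have norm at most one, because $\bar\sigma\ge1$. Thus Lemma~\ref{lem:det} applies.

For the first $C\mu$ factors of $Z$ we use $1-\theta^q\ge q/\kappa$, and for the others Lemma~\ref{lem:angle}. This gives
\[
\log Z\le C\mu\log\frac{2\kappa}q+2\int_0^\infty\log\coth\frac{cqJx^{1/(m-1)}}{2\ell}\,dx\le C\mu\log\frac{2\kappa}q+C\Bigl(\frac\ell{qJ}\Bigr)^{m-1}.
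\]
Let $U_t'$ be spanned by the functions $\varphi_i(T_1)$ for all values of the fixed parameters. Then
\begin{equation}\label{eq:balance}
\log\dim U_t'\le C\Bigl(J\mu\log n+qE+\Bigl(\frac\ell{qJ}\Bigr)^{m-1}+\mu\log\frac1q+\mu\log\kappa\Bigr).
\end{equation}

Put $\Psi=\mu\log n+(\ell^mE\log n)^\gamma$. If $\Psi\ge\ell^m\log n$, the space of all functions of $p_t$ proves the theorem. Otherwise we choose $J=\lfloor\Psi/(\mu\log n)\rfloor$ and $q=\min\{\frac12,\Psi/E\}$. The first two terms in~\eqref{eq:balance} are at most $\Psi$. If $q=\frac12$, the next two are at most $C\mu$. If $q=\Psi/E$, then $(m-1)/\gamma=2m-1$ gives
\[
\Bigl(\frac\ell{qJ}\Bigr)^{m-1}\le\Bigl(\frac{2\ell^mE\log n}{\Psi^2}\Bigr)^{m-1}\le2^{m-1}\Psi,
\]
and $\mu\log(1/q)\le C\mu(E/\mu)^\gamma=C(\ell^mE)^\gamma\le C\Psi$.
\end{proof}

\section{Representation of the inverse}\label{sec:rep}

Since $(dM)^\gamma=M$ and $2\gamma<1$, the function $\Phi$ tolerates a large increase in accuracy. For any fixed $C'$,
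\begin{equation}\label{eq:slack}
E'\le C'(E+M\log(n\kappa))\quad\text{implies}\quad\Phi(L,E')\le C\Phi(L,E),
\end{equation}
where $C$ also depends on $C'$. We use this in each of the following three steps.

\subsection{Outputs}

In the Euclidean norm, approximations of the single matricizations are combined by the hierarchical singular value decomposition. In the maximum norm we use oblique projections instead.

\begin{lemma}\label{lem:tree}
For every output $F$ and $E>0$ there is an $\tilde F$ with $\max_p|F(p)-\tilde F(p)|\le e^{-E}$ and $\log\rank_{\T_0}\tilde F\le C\Phi(L,E)$.
\end{lemma}

\begin{proof}
We take the spaces $U_t'$ of Theorem~\ref{th:cut} for an accuracy $\delta=e^{-E'}$. Let $r_i\geq1$ bound their dimensions at depth $i$ of $\T_0$. Starting from the leaves, we construct nested spaces $U_t$ with $\dim U_t\leq\dim U_t'$ that approximate the $t$-fibres at depth $i$ with an error $e_i\ge\delta$. At the leaves we set $U_t=U'_t$, with error $\delta$.

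Let $t$ have depth $i$ and sons $t_1,t_2$. By Auerbach's lemma there are projections $\pi_1,\pi_2$ onto $U_{t_1},U_{t_2}$ whose norms with respect to the maximum norm are at most $r_{i+1}$. We set $U_t=(\pi_1\otimes\pi_2)U_t'$. A $t$-fibre $v$ is a matrix whose columns are $t_1$-fibres and whose rows are $t_2$-fibres. Hence
\[
\|v-(\pi_1\otimes\pi_2)v\|_\infty\le\|v-(\pi_1\otimes\Id)v\|_\infty+r_{i+1}\|v-(\Id\otimes\pi_2)v\|_\infty\le(1+r_{i+1})^2e_{i+1}.
\]
The distance of $(\pi_1\otimes\pi_2)v$ from $U_t$ is at most $r_{i+1}^2\delta$, so we can take $e_i=5r_{i+1}^2e_{i+1}$. At the root we obtain an approximation $\tilde F$ with error $e_0$, and $\rank_t\tilde F\le\dim U_t$ by nestedness.

The longest side of the boxes is halved after every $m$ levels. Summing a geometric series gives $\log(e_0/\delta)\le C_2\Phi(L,E')$. By Young's inequality and $\gamma/(1-\gamma)=1-1/m$,
\[
C_2\Phi(L,E')\le E'/2+C_3M\log(n\kappa).
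\]
The choice $E'=2E+2C_3M\log(n\kappa)$ gives $e_0\le e^{-E}$, and~\eqref{eq:slack} bounds the ranks.
\end{proof}

\subsection{Operator}

It remains to reduce the inverse to a number of outputs that does not depend on $h$.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
The gradient $\nabla:V_h\to L^2(\Omega)^m$ is an isometry. With its dual $\nabla'$ we define $G(p)=\nabla A(p)^{-1}\nabla'$, which is symmetric with $0\le G(p)\le\Id$. We recover $A(p)^{-1}$ by multiplying $G(p)$ on both sides with fixed contractions. It therefore suffices to approximate the $d^2$ operators $1_\mu G(p)1_\nu$, where $1_\mu$ denotes multiplication by the indicator function of $Q_\mu$.

Fix $\mu,\nu$. Let $\bar p$ agree with $p$ on the at most $2\cdot3^m$ blocks whose closures meet $\overline{Q_\mu}\cup\overline{Q_\nu}$, and let its other entries be $1$. We use Lemma~\ref{lem:angle} with $B=Q_\mu$, $J=1$ and $\bar\sigma=\sigma(\cdot,\bar p)$. For $\xi\in L^2(\Omega)^m$ the function $v=(A(p)^{-1}-A(\bar p)^{-1})\nabla'\xi$ belongs to $W_2$, since the two coefficients agree on $B_1$. Moreover $\bar a(v,v)\le\kappa\|\xi\|^2$ and $1_\mu\nabla v=1_\mu\nabla P_1v$. For $0<\delta\le\frac12$ there is thus an orthogonal projection $\Pi_\mu$ onto a subspace of $L^2(Q_\mu)^m$, depending on $p$ only through $\bar p$, with
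\[
\|(1_\mu-\Pi_\mu)(G(p)-G(\bar p))\|\le\delta,\qquad\rank\Pi_\mu\le k:=\lceil C\log^{m-1}(\kappa/\delta)\rceil .
\]
The same holds for $\nu$. By symmetry, $1_\mu G(p)1_\nu$ differs by at most $2\delta$ from
\[
\bigl(1_\mu G(\bar p)1_\nu-\Pi_\mu G(\bar p)\Pi_\nu\bigr)+\Pi_\mu G(p)\Pi_\nu .
\]

For each value of $\bar p$, the bracket is a fixed operator. In orthonormal bases the last term is a matrix of at most $k\times k$ outputs. We approximate these to accuracy $\delta$ by Lemma~\ref{lem:tree}, with ranks at most $r$, which adds an error of at most $k\delta$. The indicator function of the set of all $p$ with a given $\bar p$ is an elementary tensor, and multiplication by it increases no rank. Summing over $\bar p$, $\mu$ and $\nu$, we obtain an approximation of $G$ with error at most $d^2(k+2)\delta$ and ranks at most
\[
d^2n^{2\cdot3^m}(1+k^2r).
\]
For $\delta=(\varepsilon/(d\kappa))^C$ the error is at most $\varepsilon$, and~\eqref{eq:slack} gives the bound for the ranks.
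\end{proof}

\subsection{Multigrid iteration}

Ranks of the same order can be used in a computation. Let $A_0$ be the discrete Laplacian and let $\mathcal C:V_h'\to V_h$ be one symmetric V-cycle for $A_0$, coarsened down to grid size $L/2$. It costs $O(\dim V_h)$ operations and satisfies $cA_0^{-1}\le\mathcal C\le A_0^{-1}$, see~\cite{BrH}. We iterate
\begin{equation}\label{eq:iter}
w^0=0,\qquad w^{i+1}=\operatorname{trunc}_r\bigl(w^i+\kappa^{-1}(f-A\,\mathcal Cw^i)\bigr),\qquad u^i=\mathcal Cw^i .
\end{equation}
Here $\operatorname{trunc}_r$ visits the nodes of $\T_0$ one after another and replaces the current matricization by a best approximation of rank at most $r$. The norm is given by $|w|^2=n^{-d}\sum_p\langle w(p),\mathcal Cw(p)\rangle$.

\begin{corollary}\label{cor:mg}
Under the assumptions of Theorem~\ref{th:upper}, the iteration~\eqref{eq:iter} with $r=\lceil\exp(C\Phi(L,E))\rceil$ reaches $\|u-u^i\|_{\rm ms}\le\varepsilon\|f\|_{V_h'}$ after $O(\kappa E)$ steps. Given the stiffness matrices of the blocks, it needs $\exp(O(\Phi(L,E)))\dim V_h$ arithmetic operations.
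\end{corollary}

\begin{proof}
Truncation to a generous rank is almost nonexpansive towards matrices of smaller rank, cf.~\cite{LB}. Indeed, let $Y$ have rank at most $r_0<r$, let $X-R$ be a truncated singular value decomposition of $X$ with $r$ terms, and let $P$ be the orthogonal projection onto the range of $Y$. Then $\langle R,X\rangle=|R|^2$ and $\langle R,Y\rangle=\langle PR,Y-X\rangle+|PR|^2$. Therefore
\[
|X-R-Y|^2=|X-Y|^2-|R|^2+2\langle R,Y\rangle\le(|X-Y|+|PR|)^2 .
\]
Further $|PR|^2\le r_0s_{r+1}(X)^2\le\frac{r_0}{r-r_0}|X-Y|^2$. So the distance to $Y$ grows at most by the factor $1+\sqrt{r_0/(r-r_0)}$.

Let $\|f\|_{V_h'}=1$. Without truncation, \eqref{eq:iter} is a contraction with factor $1-\eta$, where $\eta=c/\kappa$, and with fixed point $w=\mathcal C^{-1}u$. The norms $|v|$ and $\|\mathcal Cv\|_{\rm ms}$ are uniformly equivalent. By Theorem~\ref{th:upper} and~\eqref{eq:slack}, $w$ has an approximation with error $\delta=\eta\varepsilon/12$ and ranks $r_0\le\exp(C\Phi(L,E))$. If $r\ge r_0+(8d/\eta)^2r_0$, the $2d-1$ truncations together increase the distance to it at most by the factor $1+\eta/2$. Hence
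\[
|w^{i+1}-w|\le(1-\eta/2)|w^i-w|+3\delta,
\]
which gives the number of steps.

A truncation at $t$ can be written as a linear map on the modes in $t$, and also as one on the remaining modes. It therefore increases no other rank of the tree, and all iterates have ranks at most $r$. The operator $A$ is a sum of $dn$ elementary tensors, so the ranks before truncation are at most $(dn+1)r+1$. By~\cite{G10}, a step costs $\dim V_h$ times a polynomial in $d$, $n$ and $r$. Finally, $d$, $n$, $\kappa$ and $E$ are all at most $\exp(C\Phi(L,E))$.
\end{proof}

\section{Lower bounds}\label{sec:low}

We place $k$ small balls on each side of a matricization and let the parameters switch them on and off. This gives a $2^k\times2^k$ matrix, for which we need many singular values that are not too small. In a degenerate geometry the relevant determinant is triangular. We carry its size to the actual geometry by analytic continuation.

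In this section we shift the cube to $\Omega=(-L/2,L/2)^m$ and allow any sufficiently large even $L$. All constants depend only on $m$. Until the last step we work with the continuous problem~\eqref{eq:pde}.

\subsection{Analytic continuation}

We use the following form of the classical minimum modulus estimates.

\begin{lemma}\label{lem:prop}
Let $\phi$ be holomorphic with $|\phi|\le1$ on a disc with real centre $w_*$ and radius $\varrho$, and let $0<\alpha,\eta\le1$. Let $|w_0-w_*|\le(1-\alpha)\varrho$, and let $\E\subseteq[w_*-\frac23\varrho,w_*+\frac23\varrho]$ have measure at least $\eta\varrho$. Then some $w\in\E$ satisfies
\[
-\log|\phi(w)|\le C\alpha^{-1}\log(2/\eta)\,\bigl(-\log|\phi(w_0)|\bigr).
\]
\end{lemma}

\begin{proof}
We may consider the unit disc and assume $\phi(w_0)\ne0$. The Blaschke factorization gives $-\log|\phi|=P+\sum_ag(\cdot,a)$, where $P\ge0$ is harmonic, $a$ runs over the zeros, and $g(w,a)=\log|(1-\bar aw)/(w-a)|$. Harnack's inequality gives $P\le C\alpha^{-1}P(w_0)$ on $\E$. From
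\[
1-e^{-2g(w,a)}=\frac{(1-|a|^2)(1-|w|^2)}{|1-\bar aw|^2}
\]
we get $g(w_0,a)\ge\alpha(1-|a|)/8$, and also $g(\cdot,a)\le C(1-|a|)$ on $\E$ if $|a|\ge\frac56$. If $|a|<\frac56$, the mean of $g(w,a)\le\log(2/|w-a|)$ over $\E$ is at most $C\log(2/\eta)$. Hence the asserted bound holds for the mean over $\E$.
\end{proof}

\subsection{Point dipoles}

Let $\omega$ be the area of the unit sphere and let $\e$ be the $m$th unit vector. Away from the diagonal, the orthogonal projection onto the gradient fields in $L^2(\R^m)^m$ has the convolution kernel
\[
K(z)=\frac1{\omega\,(z\cdot z)^{m/2}}\Bigl(\Id-m\frac{zz^T}{z\cdot z}\Bigr).
\]
It extends holomorphically to all $z\in\mathbb C^m$ with $z\cdot z=\sum_i z_i^2\notin(-\infty,0]$. There it satisfies $\|K(z)\|\le C|z|^2|z\cdot z|^{-1-m/2}$.

\begin{definition}[Path matrix]
A \emph{configuration} $z$ consists of $2k$ distinct points $z_1^\pm,\dots,z_k^\pm\in\R^m$. We call $z_i^+$ and $z_i^-$ \emph{partners}. For nonempty $I,I'\subseteq\{1,\dots,k\}$ let
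\[
\HH_{I,I'}=\sum\e^TK(a_1-a_2)K(a_2-a_3)\cdots K(a_{l-1}-a_l)\,\e,
\]
where the sum runs over all orderings $a_1,\dots,a_l$ of the points $z_i^+$, $i\in I$, and $z_i^-$, $i\in I'$. The \emph{path matrix} $\HH$ has size $R=2^k-1$, and the \emph{loss} of $z$ is $\Loss(z)=-R^{-1}\log|\det\HH|$.
\end{definition}

The loss is invariant under translations. By homogeneity of $K$, a dilation by the factor $\lambda$ changes it by at most $2mk|\log\lambda|$. If $\sum_{b\ne a}\|K(a-b)\|\le X$ for every point $a$, where $X\ge1$, then every entry of $\HH$ has modulus at most $2kX^{2k}$. Hadamard's inequality then gives
\begin{equation}\label{eq:had}
|\det\HH|\le(CX)^{2kR}.
\end{equation}
This estimate also applies when the kernels are continued analytically.

\begin{lemma}\label{lem:layer}
Let $x_1,\dots,x_k\in\R^{m-1}$ have mutual distances at least one. Let $y_i^\pm\in[-1,1]$ satisfy $|y_i^+-y_i^-|\ge\beta$, where $0<\beta\le1$, and put
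\[
\Theta=k\log(2/\beta)+\sum_{i<k}\log(1+|x_{i+1}-x_i|).
\]
Let $T\ge1$ and let $\E\subseteq[T,2T]$ have measure $\eta T>0$. For some $\zeta\in\E$, the configuration $z_i^\pm=(x_i,\zeta y_i^\pm)$ has loss at most $C\Theta T\log(2/\eta)$.
\end{lemma}

\begin{proof}
We regard $\zeta$ as a complex variable. Between partners the kernel is
\[
\zeta^{-m}|y_i^+-y_i^-|^{-m}\omega^{-1}(\Id-m\e\e^T).
\]
All other differences have the form $z=(x,\zeta y)$ with $|x|\ge1$ and $|y|\le2$. For $|\zeta|<\frac14$ their kernels are holomorphic and bounded by $C|x|^{-m}$. This bound is summable over any $1$-separated subset of $\R^{m-1}$, uniformly in the subset.

An ordering contains at most $|I\cap I'|$ steps between partners. Hence $\zeta^{m|I|}\HH_{I,I'}$ is holomorphic for $|\zeta|<\frac14$, and it vanishes at $\zeta=0$ unless $I\subseteq I'$. Let $\Delta(\zeta)$ be the determinant of the matrix with these entries. Attaching a factor $\zeta^m$ to each step between partners, we get $|\Delta|\le e^{C\Theta R}$ on this disc, as in~\eqref{eq:had}.

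At $\zeta=0$ the matrix is triangular. On its diagonal, only the orderings in which all partners are adjacent survive. Each kernel then maps $\e$ to a multiple of $\e$. This multiple is at most $-c$ for a scaled step between partners, and equals $\omega^{-1}|x_i-x_{i'}|^{-m}$ for a step between different pairs. All terms of a diagonal entry thus have the same sign. We keep one term that runs through $I$ in increasing order. Since $|x_i-x_{i'}|\le\prod_{i\le l<i'}(1+|x_{l+1}-x_l|)$ for $i<i'$, its modulus is at least $e^{-C\Theta}$. So $|\Delta(0)|\ge e^{-C\Theta R}$. By Lemma~\ref{lem:prop} there is a $\zeta_0\in[\frac1{16},\frac18]$ with $|\Delta(\zeta_0)|\ge e^{-C\Theta R}$.

Now let $\operatorname{Re}\zeta>\frac1{32}$. Then $z\cdot z=|x|^2+\zeta^2y^2$ avoids $(-\infty,0]$, and
\[
|z\cdot z|=|\zeta|^2\,\bigl|y+\mathrm i|x|/\zeta\bigr|\,\bigl|y-\mathrm i|x|/\zeta\bigr|\ge|x|^2(\operatorname{Re}\zeta)^2/|\zeta|^2 .
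\]
Hence $\|K(z)\|\le C|1+\zeta|^{m+4}|x|^{-m}$. By~\eqref{eq:had}, the function
\[
\phi(\zeta)=\Delta(\zeta)\,e^{-C\Theta R}(1+\zeta)^{-CkR}
\]
is holomorphic and bounded by one on this half-plane. We apply Lemma~\ref{lem:prop} on the disc with centre $2T$ and radius $2T-\frac1{32}$, with $w_0=\zeta_0$ and $\alpha=1/(64T)$. It gives a $\zeta\in\E$ with
\[
-\log|\Delta(\zeta)|\le-\log|\phi(\zeta)|\le C\Theta RT\log(2/\eta).
\]
Removing the factors $\zeta^{m|I|}$ adds at most $mk\log(2T)$ to the loss.
\end{proof}

\subsection{Inclusions}

Let $u_0\in C_c^\infty(\Omega)$ satisfy $|\nabla u_0|\le C$, and $\nabla u_0=\e$ on $[-L/4,L/4]^m$. We choose $f=-\Delta u_0$, so that $\|f\|_{H^{-1}}^2\le CL^m$. For disjoint balls $B_1^\pm,\dots,B_k^\pm$ and sets $I,I'\subseteq\{1,\dots,k\}$, let $\FF_{I,I'}=\langle f,u\rangle$, where $u$ solves~\eqref{eq:pde} with
\[
\sigma=1+\frac14\sum_{i\in I}1_{B_i^+}+\frac14\sum_{i\in I'}1_{B_i^-}.
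\]

\begin{lemma}\label{lem:balls}
There is a constant $0<c_0\leq\frac18$ with the following property. Let $z$ be a configuration of $k\le L^m$ pairs in $[-c_0L,c_0L]^m$ with mutual distances at least $1/L$. Let $\Theta\ge\max\{\Loss(z),k\log L\}$, and let $\E\subseteq[\frac12,1]$ have measure $\eta>0$. For some $\tau\in\E$, the balls with centres $\tau z_i^\pm$ and radius $\tau^2L^{-4}$ satisfy
\[
s_{2^{k-1}}(\FF)\ge\exp\bigl(-C\Theta\log(2/\eta)\bigr).
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\nabla H_0^1(\Omega)$, and let $b=\sigma-1$. Then $\nabla u=\nabla u_0-\Pi b\nabla u$, and therefore
\begin{equation}\label{eq:born}
\langle f,u\rangle-\langle f,u_0\rangle=\sum_{l\ge1}(-1)^l\int_\Omega\e\cdot b(\Pi b)^{l-1}\e .
\end{equation}
The operator $\Pi$ is the projection for $\R^m$ plus an integral operator with kernel $L^{-m}K_1(x/L,x'/L)$. Here $K_1$ is the matrix of mixed second derivatives of the regular part of the Green's function of the unit cube. It is real analytic near the origin. We choose $c_0$ so that $K_1$ is holomorphic and bounded on the complex polydisc of radius $3c_0$.

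Let $\rho=L^{-4}$. We parametrize the ball that belongs to a point $a$ of the configuration by $\tau a+\tau^2\rho\xi$, with $\xi$ in the unit ball $\mathbb B$. Then $\Pi$ splits into operators $\Pi_{aa'}$ on $L^2(\mathbb B)^m$. For $a\ne a'$, the part that comes from $\R^m$ has the kernel
\[
(\tau\rho)^mK\bigl(a-a'+\tau\rho(\xi-\xi')\bigr).
\]
For $a=a'$ it is the compression $\Pi_0$ of the projection to $\mathbb B$, which does not depend on $\tau$. In both cases the part that comes from $K_1$ carries the factor $(\tau^2\rho)^m$. All these operators are holomorphic for $|\tau|<2$. Apart from $\Pi_0$ they have norm at most $CL^{-3m}$, so $\sum_{a'}\|\Pi_{aa'}\|\le2$ for large $L$. Now~\eqref{eq:born} is the sum of the terms
\begin{equation}\label{eq:word}
(\tau^2\rho)^m\bigl(-\tfrac14\bigr)^l\int_{\mathbb B}\e\cdot\Pi_{a_1a_2}\cdots\Pi_{a_{l-1}a_l}\e
\end{equation}
over all words $a_1\dots a_l$ in the points whose balls are switched on. For $|\tau|<2$ and large $L$, the moduli of all these terms sum to at most one.

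For nonempty $I,I'$ let $\hat\FF_{I,I'}$ be the sum of~\eqref{eq:word} over the words that use exactly the points selected by $I$ and $I'$. By inclusion and exclusion, $\hat\FF=N\FF N^T$, where $N_{I,I''}=(-1)^{|I\setminus I''|}$ for $I''\subseteq I$ and $N_{I,I''}=0$ otherwise. We have $\|N\|\le2^k$.

Each change of letter contributes a factor $\tau^m$. The lowest order in $\tau$ therefore comes from the words in which each letter forms a single run. At this order $\Pi_{aa'}v=(\tau\rho)^mK(a-a')\int_{\mathbb B}v$ for $a\neq a'$. Summed over its length, a run maps a constant vector $v$ to $-\int_{\mathbb B}(4+\Pi_0)^{-1}v$. By rotation invariance and $0\le\Pi_0\le\Id$, this equals $-\alpha_0v$ with a constant $\alpha_0>0$. Consequently
\[
\hat\FF_{I,I'}=\tau^m\bigl(-\alpha_0(\tau\rho)^m\bigr)^{|I|+|I'|}\bigl(\HH_{I,I'}+O(\tau)\bigr).
\]
The function $\psi(\tau)=\tau^{-m(R+k2^k)}\det\hat\FF$ is thus holomorphic for $|\tau|<2$, and
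\[
|\psi(0)|=(\alpha_0\rho^m)^{k2^k}|\det\HH|\ge e^{-C\Theta R}.
\]
Hadamard's inequality and the maximum principle give $|\psi|\le R^{R/2}$. By Lemma~\ref{lem:prop} there is a $\tau\in\E$ with $|\det\hat\FF|\ge\exp(-C\Theta R\log(2/\eta))$. Since $s_1(\hat\FF)\le2^k$, we have
\[
|\det\hat\FF|\le\bigl(2^ks_{2^{k-1}}(\hat\FF)\bigr)^{2^{k-1}}.
\]
The claim follows from $s_{2^{k-1}}(\FF)\ge4^{-k}s_{2^{k-1}}(\hat\FF)$.
\end{proof}

\subsection{Placement in a dimension tree}

For a planar cut, Lemma~\ref{lem:layer} provides the configuration directly. For an arbitrary cut we select pairs near the points of a Cantor set, which can be flattened at little cost.

\begin{lemma}\label{lem:place}
Let $E\ge M\log^2d$, and let $L'$ be an integer between $c_0L/32$ and $c_0L/8$. Let $t$ be a set of blocks such that either
\begin{enumerate}
\item[(i)] $t$ consists of the blocks with $x_m>0$, or
\item[(ii)] $t$ contains between one third and two thirds of the blocks in $(0,L')^m$.
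\end{enumerate}
Possibly after a permutation of the coordinates, there are balls $B_1^\pm,\dots,B_k^\pm$ in distinct blocks, with the $B_i^+$ in $t$ and the $B_i^-$ outside $t$, such that
\[
s_{2^{k-1}}(\FF)\ge e^{-E/2},\qquad\chi\min\{d,(dE)^\gamma\}\le k\le(dE)^\gamma .
\]
Here $\chi=c$ in case (i) and $\chi=(\log d)^{-C}$ in case (ii).
\end{lemma}

\begin{proof}
Let $j$ be the largest integer with $j^{2m-1}\le E/M$ and $J:=j^{m-1}\le L'$. For large $L$,
\begin{equation}\label{eq:j}
c\min\{d,(dE)^\gamma\}\le MJ\le\min\{d,(dE)^\gamma\},\qquad MJj^m\le E,\qquad j^m\ge\log L .
\end{equation}
In both cases we use $T=2jJ=2j^m$.

\emph{Case (i).} Let $b=\lfloor c_1L\rfloor\le L'$ with a small constant $c_1$. We enumerate the $k=Jb^{m-1}$ points $x_i$ of $\{1,\dots,jb\}^{m-1}$ so that consecutive points have distance one. We number the residue classes modulo $j$ by $1,\dots,J$ and put $y_i^\pm=\pm(J+l)/(2J)$ if $x_i$ is in class $l$. We apply Lemma~\ref{lem:layer} with $\beta=1$ and $\E=[T,2T]$, and then dilate by $2/j$. The resulting configuration lies in $[-c_0L,c_0L]^m$ and has loss at most $Ckj^m$. Any two of its points differ by at least $2$ in some coordinate.

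The coordinates of the points take at most $L^2$ different values $x$, all with $|x|\ge1/L$. For each of them, the set of $\tau\in[\frac12,1]$ with $\operatorname{dist}(\tau x,\mathbb Z)\le L^{-4}$ has measure at most $5L^{-3}$. The remaining values of $\tau$ form a set $\E$ of measure at least $\frac14$. For these the balls of Lemma~\ref{lem:balls} lie in distinct blocks on the correct sides. That lemma and~\eqref{eq:j} give $s_{2^{k-1}}(\FF)\ge\exp(-Ckj^m)$, which is at least $e^{-E/2}$ if $c_1$ is small.

\emph{Case (ii), step 1: pairs of blocks.} Call a pair of blocks in $(0,L')^m$ \emph{mixed} if exactly one of them belongs to $t$. At least $\frac29L'^{2m}$ pairs are mixed, so at least $cL^m$ of them have the same difference vector. This vector is a sum of at most $CL/J$ steps of length at most $J$ along the axes, monotone in each coordinate. For each of these pairs, one of the steps joins a mixed pair. Hence there are at least $cMJ$ mixed pairs whose difference is one and the same step. After a permutation of the coordinates this step is parallel to $\e$. Each block is in at most two of these pairs, so at least a third of them can be chosen disjoint.

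\emph{Step 2: a Cantor set that can be flattened.} Let $\delta=1/\log L$, $N=\lceil\log_2L\rceil$ and $S=C_4J/\delta$ with a large constant $C_4$. For $w\in[0,1]$ put
\[
\lambda(w)=2+\delta+6w,\qquad\Sigma(w)x=x+wx_m\bigl(\tfrac12\e_1-\e\bigr),
\]
where $\e_1$ is the first unit vector. For $v=(v_0,\dots,v_{N-1})$ with $v_i\in\{0,1\}^m$ define
\[
c_v(w)=S\sum_{i<N}\lambda(w)^i\Sigma(w)v_i .
\]
All points $c_v(1)$ lie in the hyperplane $x_m=0$. For $0\ne x\in\{-1,0,1\}^m$ we have
\[
\frac1{1+3w}\le\max\{1-w,w/2\}\le|\Sigma(w)x|_\infty\le1+w/2 .
\]
If $i$ is the largest index with $v_i\ne v_i'$, it follows that $c_v(w)-c_{v'}(w)=S\lambda(w)^ig(w)$ with
\begin{equation}\label{eq:gap}
|g(w)|_\infty\ge\frac1{1+3w}-\frac{1+w/2}{\lambda(w)-1}\ge\frac{\delta+w}{32}.
\end{equation}
The function $g$ is holomorphic, with $|g'|\le C$, within distance $\frac1{20}$ of $[0,1]$.

By~\eqref{eq:gap}, the $2^{mN}$ cubes $\xi+c_v(0)+(0,J)^m$ are disjoint. Let $\xi$ be uniformly distributed in $[-2S\lambda(0)^N,2S\lambda(0)^N]^m$. Since $\lambda(0)^N\le C2^N$, they cover any given point of $(0,L')^m$ with probability at least $c\delta^m$. For some $\xi$ they therefore contain the centres of the lower blocks of at least $c\delta^mMJ$ of our pairs. We keep $k=\lfloor MJ(\log L)^{-C_5}\rfloor$ of these pairs, where $C_5$ is chosen at the end.

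A column of blocks contains at most $J$ pairs that belong to the same cube. Its cross section contains $J$ points of the lattice $j^{-1}(\mathbb Z+\frac12)^{m-1}$, and we assign distinct ones to these pairs. In both blocks of a pair we mark the point that has this horizontal position and the height of the centre of the block. The point in $t$ gets the sign $+$. Each marked point has distance at least $1/(2j)$ from the boundary of its block. It has the form $\xi+c_v(0)+o$ with an offset $|o|_\infty\le2J$, and partners share the same $v$.

\emph{Step 3: continuation.} Consider the configuration of the points $c_v(1)+o$. By~\eqref{eq:gap} the horizontal positions of different pairs have distances at least $1/j$, and these distances are at most $L^C$. We dilate by $j$, apply Lemma~\ref{lem:layer} with $y=o_m/(2J)$, $\beta=1/(2J)$ and $\E=[T,T+\frac1{16}]$, and undo the dilation. This gives offsets $o'$ with $|o'-o|\le1/(16j)$ such that the configuration $z(w)$ of the points $c_v(w)+o'$ satisfies
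\[
\Loss(z(1))\le Ckj^m\log^2L .
\]

The difference of two points with the same $v$ does not depend on $w$. For different $v$ it has the form
\[
S\lambda(w)^i\bigl(g(w)+S^{-1}\lambda(w)^{-i}(o'_1-o'_2)\bigr).
\]
Let $w_*\in[0,1]$ and $\varrho=c_2(\delta+w_*)$. If $c_2$ is small and $C_4$ is large, then on the disc $|w-w_*|<\varrho$ the bracket differs from the real vector $g(w_*)$ by at most $|g(w_*)|/10$. By homogeneity, $(S\lambda(w)^i)^{-m}$ times the value of $K$ at the bracket continues the kernel to this disc. All kernels are bounded there by $L^C$. By~\eqref{eq:had}, Lemma~\ref{lem:prop} applies to $L^{-CkR}\det\HH$ with $w_0=w_*$.

We start at $w_*=1$. As long as $w_*>\varrho/2$, we use the lemma with $\E=[w_*-\varrho/2,w_*-\varrho/4]$ to obtain the next centre. Each step reduces $\delta+w_*$ at least by the factor $1-c_2/4$ and multiplies our bound for the loss by a constant. After at most $C\log(1/\delta)$ steps we have $w_*\le\varrho/2$. One more application, with $\E=[0,L^{-C}]$, gives a real $w$ with
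\[
\Loss(z(w))\le kj^m(\log L)^C,\qquad|c_v(w)-c_v(0)|\le1/(16j)\ \text{ for all }v.
\]

We translate by $\xi$ and apply Lemma~\ref{lem:balls} with $\E=[1-L^{-3},1]$. In total the marked points have moved by less than $1/(4j)$, so each ball lies in its block. We obtain $s_{2^{k-1}}(\FF)\ge\exp(-kj^m(\log L)^C)$, with $C$ independent of $C_5$. By~\eqref{eq:j} this is at least $e^{-E/2}$ if $C_5$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $q$ be the largest integer with $q^m\le\log_2n$. We divide each block into $q^m$ congruent cubes. Their total number $d'=q^md$ lies between $2^{-m}D$ and $D$. After a dilation by $q$, under which the problem is invariant, they serve as the blocks of Lemma~\ref{lem:place}.

For $\T_0$ let $t$ be a son of the root, which gives case (i) after relabelling the coordinates. For a general tree take $L'=q\lfloor c_0L/8\rfloor$, and descend from the root, always to a son with the larger share of the cube $(0,L')^m$. The first node $t$ whose share is at most two thirds satisfies (ii). In either case we obtain $k$ pairs of balls. An original block contains $l\le q^m$ of them, and we distribute their $2^l$ states over the $n$ parameter values as evenly as possible. If $l\ge1$, each state has probability at least $2^{-l-1}\ge4^{-l}$. Thus each pair $(I,I')$ is taken by a fraction at least $16^{-k}$ of all parameters.

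By convergence of the finite element method, the discrete matrix $\FF_h$ satisfies $s_{2^{k-1}}(\FF_h)\ge\frac12e^{-E/2}$ for small $h$. Suppose that $\tilde u$ has the stated accuracy and $\rank_t\tilde u<2^{k-1}$. The scalar function $\langle f,\tilde u\rangle$ has mean square error at most $\varepsilon\|f\|^2\le CD\varepsilon$. We average it over the parameters that give the same pair $(I,I')$. This acts separately on $p_t$ and $p_{t^c}$, so the result is a matrix of rank less than $2^{k-1}$. Its entries differ from those of $\FF_h$ by at most $4^kCD\varepsilon$. Hence
\[
\tfrac12e^{-E/2}\le8^kCD\,e^{-E}.
\]
But $k\le(DE)^\gamma\le E/\log D$ and $\log D\leq E/\log D$, so this is false for large $d$. Therefore $\rank_t\tilde u\ge2^{k-1}$, and the lower bound for $k$ proves the theorem.
\end{proof}

Some questions remain for future work. The examples in Theorem~\ref{th:lower} use small spherical inclusions, and we do not know whether the checkerboard itself attains the bound. We have not decided whether the power of $\log D$ for general trees or the term $M\log\kappa$ can be reduced. The guarantee for the iteration~\eqref{eq:iter} is in the mean square, whereas the approximation of Theorem~\ref{th:upper} is accurate for every parameter.

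In summary, for admissible coefficients the low-rank assumption in the parameter-dependent multigrid method can be replaced by a rank bound for the inverse that is independent of the grid size. For fixed $n$ and $\kappa$ and in the stated range of high accuracies, the logarithm of the worst-case rank has the order $(d\log(1/\varepsilon))^{(m-1)/(2m-1)}$ for the bisection tree, and no other tree lowers it by more than a power of $\log d$.

\end{document}
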